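# Goodness-of-fit testing in high-dimensional generalized linear models beyond square-root sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized residual prediction test of Janková, Shah, Bühlmann and Samworth has a Gaussian null limit when the sparsity satisfies $s=o(\sqrt n/\log p)$, and its authors ask whether $s=o(n/\log p)$ could suffice. We construct a bias-corrected test for which it does, provided that the covariates are Gaussian. Their covariance is unknown, and neither it nor its inverse need be sparse. The error of the Gaussian approximation falls from $s\log p/\sqrt n$ to $\sqrt{s\log p/n}$, and alternatives at distance $n^{-1/2}$ are still detected. Any bounded machine learning prediction may be used, after smoothing. For general sub-Gaussian designs the same test satisfies a bound of the original order. Lower bounds for logistic regression show that the improvement cannot extend to all sub-Gaussian designs, and that the one nonlinear direction which the test ignores is undetectable.

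## 1 Introduction

The Lasso estimates a generalized linear model with $p\gg n$ covariates consistently as long as the number $s$ of non-zero coefficients is $o(n/\log p)$. Checking the fitted model has required much more. To our knowledge, the available tests that detect departures of size $n^{-1/2}$ from a sparse logistic regression are justified at best for $s=o(\sqrt n/\log p)$.

Let $(x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(x,Y)\in\mathbb R^p\times\mathbb R$, and let $X$ be the design matrix. The null hypothesis is a generalized linear model with known inverse link $\mu$:
$$
\mathbb E(Y\mid x)=\mu(x^T\beta_0),\qquad \mathrm{Var}(Y\mid x)=\mu'(x^T\beta_0).\tag{1}
$$
Janková, Shah, Bühlmann and Samworth (2020), henceforth JSBS, train a flexible predictor of the residuals on auxiliary data. They turn its predictions into a unit vector $\omega\in\mathbb R^n$ that is nearly orthogonal to the weighted design, and take the inner product of $\omega$ with the Pearson residuals. For bounded covariates and standard tuning, their main result (Theorem 1) bounds the Kolmogorov distance between this statistic and $\mathcal N(0,1)$ by
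$$
\mathcal O_P\Big(\frac{s\log p}{\sqrt n}+\|\omega\|_\infty\,s\log p\Big),\tag{2}
$$
plus the probability that the Lasso misses its usual rate. The first term comes from imperfect orthogonality and the second from the curvature of $\mu$. Since $\|\omega\|_\infty\ge n^{-1/2}$, each term separately requires $s=o(\sqrt n/\log p)$. In their Section 5, JSBS pose the extension to $s=o(n/\log p)$ as an open problem.

### 1.1 Overview of contributions

We modify the direction in the JSBS statistic and subtract an estimate of the remaining bias. The resulting test has the following properties.

- **Gaussian designs.** The bound (2) is replaced by $\mathcal O_P(\sqrt{s\log p/n})$ throughout the range $s=o(n/\log p)$. More generally, the initial estimate of $\beta_0$ need only be consistent in prediction norm, at any rate (Theorem 1 and Corollary 1).
- **Other designs.** For sub-Gaussian designs the same statistic satisfies (2), with the lower bound on the weights that JSBS assume and a non-degenerate direction (Theorem 2).
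- **Power.** For Gaussian designs the test detects $n^{-1/2}$-alternatives in the whole sparsity range. Apart from linear functions, it projects out a single direction (Theorem 3).
- **Limits.** Beyond square-root sparsity, a test that is valid for all sub-Gaussian designs cannot have such power. Even for Gaussian designs, the direction that we project out cannot be detected (Theorem 4).

The main tool is an identity that expresses the entire bias through two scalars and two vectors of covariances. The vectors cannot be estimated accurately in Euclidean norm. However, they enter only as shifts of the argument of a smooth function, and the effect of such shifts can be estimated at rate $n^{-1/2}$ in any dimension.

### 1.2 Related literature

**High dimensions.** Residual prediction tests originate with Shah and Bühlmann (2018). Among the successors of JSBS, the closest to this paper is Tan, Tang and Zhu (2026). They remove the first-order estimation effect under a linear conditional mean assumption, which Gaussian designs satisfy. Their expansion assumes $s^2\log^3(p\vee n)=o(n)$. Escanciano (2026) uses Neyman-orthogonal kernel statistics, with product-rate conditions and a second-order bias condition for which $o_P(n^{-1/4})$ estimation is the stated sufficient rate. Liu, Yang and Xu (2026) allow an arbitrarily slow rate $r_n$, but restrict the test sample to $o(r_n^{-2})$ observations.

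For a single coefficient of a linear model, Cai and Guo (2017) show that root-$n$ inference is impossible beyond square-root sparsity when $p$ is large and the design is Gaussian with unknown covariance. Cai, Guo and Ma (2023) treat binary responses. Knowledge of the covariance removes the barrier in the linear model (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). Theorem 1 shows that goodness-of-fit testing does not need that knowledge. Our lower bounds follow Cai and Guo in hiding many weak coefficients on a random support.

**Low dimensions, and sources of the techniques.** The fact that $\mathbb E(Yx)$ is proportional to $\mathrm{Cov}(x)\beta_0$ for Gaussian $x$ is due to Brillinger (1983); see also Li and Duan (1989). Stute and Zhu (2002) base model checks on the fitted index. Chen, Liu and Mukherjee (2024) use Gaussian moment identities for estimation in generalized linear models. Our synthetic covariates are in the spirit of Candès et al. (2018), who assume a known design law. Estimating second-order terms from independent copies is familiar from higher-order influence functions (Robins et al., 2008). Lemma 4 uses the Maurey–Pisier rotation argument (Pisier, 1986).

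### 1.3 Organization and notation

Section 2 describes the test, Section 3 states the guarantees and Section 4 discusses their scope. Section 5 and Appendix A contain the proofs.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The $j$th coordinate of $x$ is $x^{(j)}$, and $\Sigma=\mathrm{Cov}(x)$. The variable $\xi$ is standard normal and independent of everything else, with distribution function $\Phi$.

The constant $K$, the link $\mu$ and the tuning parameter $\rho$ below are fixed. Everything else may depend on $n$, so our asymptotic statements are uniform over the models that satisfy the conditions. Constants in $\lesssim$ and $\mathcal O_P$ depend only on $K,\mu,\rho$ and on bounds for the ratios of the sample sizes.

## 2 Methodology: bias-corrected residual prediction tests

An independent training sample supplies an estimate $\hat\beta$ and a smooth residual prediction function $f:\mathbb R^p\to\mathbb R$. We condition on that sample and treat $(\hat\beta,f)$ as deterministic. Put
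$$
\eta=x^T\hat\beta,\quad \eta_0=x^T\beta_0,\quad \sigma^2=\mathbb E\eta^2,\quad R=Y-\mu(\eta),\quad \varepsilon=Y-\mu(\eta_0).
$$
For functions of $x$, let $\langle a,b\rangle_\mu=\mathbb E\{\mu'(\eta)a(x)b(x)\}$, with norm $\|\cdot\|_\mu$.

### 2.1 An exact formula for the bias

Fix $\rho\in(0,1]$ and define
$$
u=\frac{\mathbb E(\eta x)}{\sigma^2},\qquad d=\frac{\mathbb E\{R(x-u\eta)\}}{\mathbb E(Y\eta)},\qquad z=x+\rho\xi u,
$$
$$
\kappa_\pm=\tfrac12(\rho\pm\sigma^2/\rho),\qquad \tau_1=\kappa_+\xi,\qquad \tau_2=\eta+\kappa_-\xi .
$$
For the rest of this subsection let $x$ be centred Gaussian, and set $q=\mathbb E(Y\mid\eta)$. Proposition 1 below shows that, under the null,
$$
\mathbb E\{Y F(z+\tau_1d)\}=\mathbb E\{q\,F(z+\tau_2d)\}\tag{3}
$$
for arbitrary functions $F$ of at most linear growth. Neither side requires evaluating $x^T\beta_0$ or inverting $\Sigma$.

The function $q$ has only two unknown parameters. For $\theta\in\mathbb R\times[0,\infty)$ let
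$$
r_\theta(t)=\mathbb E\,\mu\big((1+\theta_1)t+\sqrt{2\theta_2}\,\xi\big)-\mu(t),\qquad \phi(t)=\big(t,\ \mu''(t)/\mu'(t)\big)^T .
$$
Regressing $\eta_0$ on $\eta$ gives $q=\mu(\eta)+r$, where
$$
r=r_{\theta_0}(\eta),\qquad \theta_0=\big(\mathbb E(\eta\eta_0)/\sigma^2-1,\ \tfrac12\mathrm{Var}(\eta_0\mid\eta)\big).
$$
If $\mu$ is affine, the second coordinates of $\theta$ and $\phi$ are deleted throughout.

Let $f_\rho(x)=\mathbb E_\xi f(z)$, where $\mathbb E_\xi$ integrates over $\xi$ only. Our population direction is
$$
w(x)=f_\rho(x)-\gamma^Tx-\alpha^T\phi(\eta),\qquad \gamma=\frac{\mathbb E\{\mu'(\eta)\nabla f(z)\}}{\mathbb E\mu'(\eta)},
$$
with $\alpha$ chosen so that $\langle w,\phi(\eta)\rangle_\mu=0$. Expanding (3) in $d$, with integral remainder, will show that the bias $\mathbb E\{Rw(x)\}$ equals
$$
B=\mathbb E\{r\,w(x)\}-G^Td-d^THd,\tag{4}
$$
where
$$
G=\mathbb E\big[(R\tau_1-r\tau_2)\{\nabla f(z)-\gamma\}\big],
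$$
$$
H=\mathbb E\int_0^1(1-\nu)\big\{Y\tau_1^2\nabla^2f(z+\nu\tau_1d)-q\tau_2^2\nabla^2f(z+\nu\tau_2d)\big\}\,\mathrm d\nu .
$$

### 2.2 Goodness-of-fit testing

We estimate $w$ and $B$ from four further independent blocks, each containing $m\asymp n$ copies of $(x,Y)$. Block $k$ has design matrix $X_{(k)}$. The operator $\mathbb A_k$ averages over that block and integrates over $\xi$.

**Algorithm 1. Bias-corrected goodness-of-fit test.**

**Input:** the main sample, the four blocks, $(\hat\beta,f)$, $\rho$ and $\lambda_{\rm sq}>0$.

**1. Estimation.** Let $\hat u_k=X_{(k)}^Tc^u_k$ and $\hat d_k=X_{(k)}^Tc^d_k$, where, for $i$ in block $k$,
$$
c^u_{k,i}=\frac{\eta_i}{m\,\mathbb A_k\eta^2},\qquad c^d_{k,i}=\frac{R_i/m-\mathbb A_k(R\eta)\,c^u_{k,i}}{\mathbb A_k(Y\eta)} .
$$
Put $\hat\sigma^2=\mathbb A_1\eta^2$, $M=\mathbb A_1\{R\phi(\eta)\}$ and $\Gamma_\varsigma(\theta)=\mathbb E\{r_\theta(\varsigma\xi)\phi(\varsigma\xi)\}$. Let $\hat\theta$ minimize $\|M-\Gamma_{\hat\sigma}(\theta)\|$ over
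$$
\hat\Theta=\{\theta:\ \theta_2\ge0,\ \|\theta\|\le\|M\|^{1/2}+n^{-1/4}\}.
$$
Define $\hat\kappa_\pm,\hat\tau_1,\hat\tau_2,\hat r,\hat q$ by substituting $(\hat\sigma,\hat\theta)$ for $(\sigma,\theta_0)$. As a proxy for $z+td$, use
$$
\hat z_t=\frac{x+\rho\xi\hat u_1+t\hat d_1}{\sqrt{1+\|\rho\xi c^u_1+tc^d_1\|^2}} .\tag{5}
$$

**2. Direction.** Let
$$
\hat\gamma=\frac{\mathbb A_2\{\mu'(\eta)\nabla f(\hat z_0)\}}{\mathbb A_2\mu'(\eta)},\qquad \hat w_1(x)=\mathbb E_\xi f(\hat z_0)-\hat\gamma^Tx .
$$
Set $\hat w=\hat w_1-\hat\alpha^T\phi(\eta)$, where $\hat\alpha$ minimizes $\mathbb A_3\{\mu'(\eta)\hat w^2\}$.

**3. Bias.** Compute
$$
\hat G=\mathbb A_2\big[(R\hat\tau_1-\hat r\hat\tau_2)\{\nabla f(\hat z_0)-\hat\gamma\}\big],
$$
$$
\hat H=\mathbb A_2\int_0^1(1-\nu)\big\{Y\hat\tau_1^2\nabla^2f(\hat z_{\nu\hat\tau_1})-\hat q\hat\tau_2^2\nabla^2f(\hat z_{\nu\hat\tau_2})\big\}\,\mathrm d\nu,
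$$
$$
\hat B=\mathbb A_3(\hat r\hat w)-\hat G^T\hat d_3-\hat d_3^T\hat H\hat d_4 .
$$

**4. Test statistic.** On the main sample, let $\hat D^2=\mathrm{diag}\{\mu'(\eta_i)\}$, $\hat w(X)=(\hat w(x_i))_{i\le n}$ and
$$
\hat\beta_{\rm sq}\in\arg\min_\beta\big\{n^{-1/2}\|\hat D(\hat w(X)-X\beta)\|+\lambda_{\rm sq}\|\beta\|_1\big\}.
$$
With $\tilde w=\hat w(X)-X\hat\beta_{\rm sq}$ and $N=\|\hat D\tilde w\|$, set
$$
T=\frac1N\Big(\sum_{i=1}^n\tilde w_iR_i-n\hat B\Big).
$$

**Output:** the p-value $1-\Phi(T)$. If any denominator vanishes, take $T=0$.

The square-root Lasso in Step 4 is the device of JSBS. For Gaussian designs it returns zero with probability tending to one, and for other designs it yields their bound. The denominator in (5) compensates for the variance that the noise in $\hat u_1$ and $\hat d_1$ adds to $x$. This matters when $p\gg n$.

## 3 Theoretical guarantees

Let $Z_A$ consist of $X$ and all data outside the main sample, and define
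$$
\delta_n=\max\big\{\|\Sigma^{1/2}(\hat\beta-\beta_0)\|,\ n^{-1/2}\big\},\qquad \mathcal K_n=\sup_{t\in\mathbb R}\big|\mathbb P(T\le t\mid Z_A)-\Phi(t)\big| .
$$

### 3.1 Size of the test

**Condition 1.**

(i) The law of $Y$ given $x$ depends only on $\eta_0$, satisfies (1), and has $\mathbb E(\varepsilon^4\mid x)\le K$.

(ii) The function $\mu$ is $C^4$, with $0<\mu'\le K$, $|\mu''|\le K\mu'$, $|\mu'''|\le K$ and $|\mu^{(4)}|\le K$.

(iii) The vector $x$ is centred, $\Sigma$ is invertible, and $\max_j\Sigma_{jj}\le K$. For every $a\in\mathbb R^p$, the sub-Gaussian norm of $a^Tx$ is at most $K\|\Sigma^{1/2}a\|$.

**Condition 2.**

(i) $\delta_n\to0$ and $1/K\le\sigma\le K$.

(ii) The function $\bar f=f(\Sigma^{1/2}\,\cdot)$ is $C^3$, with $\sup_y\|\nabla^k\bar f(y)\|\le K$ for $k=0,1,2,3$.

Linear and logistic regression satisfy Condition 1(ii). Condition 2(ii) can be enforced for any prediction method when the largest eigenvalue $\Lambda_{\max}(\Sigma)$ is bounded. Given a measurable $f_0$ with $|f_0|\le1$ and a fixed $h>0$, take
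$$
f(x)=\mathbb E f_0(x+hZ),\qquad Z\sim\mathcal N_p(0,I).\tag{6}
$$
Lemma 1 bounds the derivatives of this function independently of $p$. For a tree ensemble, (6) has a closed form.

The first proposition justifies the formulae of Section 2.1. Let $\Pi$ be the $\langle\cdot,\cdot\rangle_\mu$-orthogonal projection onto the orthogonal complement of
$$
\mathcal L=\mathrm{span}\{x^{(1)},\dots,x^{(p)},(\mu''/\mu')(\eta)\}.
$$

**Proposition 1.** *Assume Conditions 1 and 2, and let $x$ be Gaussian. For all large $n$:*

*(a) identity (3) holds for every continuous $F$ of at most linear growth;*

*(b) $w=\Pi f_\rho$;*

*(c) $\mathbb E\{Rw(x)\}=B$.*

The correction is of second order for every design, and for Gaussian designs it is accurate to $o_P(n^{-1/2})$.

**Proposition 2.** *Under Conditions 1 and 2, $\hat B=\mathcal O_P(\delta_n^2)$. If $x$ is Gaussian, with law $\mathsf P_x$, then also*
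$$
\int(\hat w-w)^2\,\mathrm d\mathsf P_x=\mathcal O_P(1/n),\qquad \hat B-B=\mathcal O_P(\delta_n/\sqrt n).
$$

Our main result follows from these two propositions.

**Theorem 1.** *Assume Conditions 1 and 2, and let $x$ be Gaussian. Suppose that $\|w\|_\mu\ge1/K$, $p\to\infty$ and $\log p=o(n)$. There is a constant $A_0$ such that, whenever $\lambda_{\rm sq}\ge A_0\sqrt{\log p/n}$,*
$$
\mathcal K_n=\mathcal O_P(\delta_n).
$$

Sparsity enters only through $\delta_n$, and $\|\hat\beta-\beta_0\|_1$ may diverge. With the Lasso rate $\delta_n\lesssim\sqrt{s\log p/n}$, the bound is smaller than (2) by a factor of at least $\sqrt{s\log p}$.

The assumption $\|w\|_\mu\ge1/K$ says that $f_\rho$ is not almost in $\mathcal L$. It can always be enforced. Append an independent standard normal covariate $x^{(0)}$, with coefficient zero in $\hat\beta$ and $\beta_0$, and add a small fixed multiple of $\cos x^{(0)}$ to $f$. The centred cosine is orthogonal to $\mathcal L$ and to all functions of the original covariates, so $\|w\|_\mu\gtrsim1$.

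Without Gaussianity, the test retains a guarantee of the JSBS type.

**Theorem 2.** *Assume Conditions 1 and 2. Suppose that $\min_i\hat D_{ii}\ge1/K$ and $N\ge\sqrt n/K$ with probability tending to one. Then, with $\omega=\hat D\tilde w/N$,*
$$
\mathcal K_n=\mathcal O_P\big(\sqrt n\,\lambda_{\rm sq}\|\hat\beta-\beta_0\|_1+\|\omega\|_\infty\,n\delta_n^2\big).
$$

With the usual Lasso rates and $\lambda_{\rm sq}\asymp\sqrt{\log p/n}$, this is (2).

### 3.2 Power analysis

Suppose that $Y$ given $x$ has density $\exp\{yt-\Psi(t)\}$ with respect to a fixed measure, where $\Psi'=\mu$. Under the null, $t=\eta_0$. Under the local alternative, the main sample and the four blocks are drawn with
$$
t=\eta_0+g_0(x)/\sqrt n,\qquad \mathbb Eg_0(x)^4\le K .\tag{7}
$$

**Theorem 3.** *Suppose that the assumptions of Theorem 1 hold at the null. Under (7),*
$$
\sup_t\big|\mathbb P(T-\Delta_n\le t)-\Phi(t)\big|\to0,\qquad \Delta_n=\frac{\langle w,g_0\rangle_\mu}{\|w\|_\mu}.
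$$

Since $w=\Pi f_\rho$, the Cauchy–Schwarz and triangle inequalities give, for every $c>0$,
$$
\|\Pi g_0\|_\mu-2\|cf_\rho-g_0\|_\mu\ \le\ \Delta_n\ \le\ \|\Pi g_0\|_\mu .
$$
Taylor's theorem gives $|f_\rho-f|\le K\rho^2/(2\sigma^2)$. Thus a good prediction function and a small $\rho$ yield a shift close to $\|\Pi g_0\|_\mu$, however slowly $\hat\beta$ converges.

### 3.3 Consequences for logistic regression

In this subsection $Y$ is binary and $\mu(t)=1/(1+e^{-t})$.

**Corollary 1.** *Let the logistic model hold with $x\sim\mathcal N_p(0,\Sigma)$. Suppose that $\|\beta_0\|$ and the eigenvalues of $\Sigma$ are bounded away from zero and infinity, that $\|\beta_0\|_0\le s=o(n/\log p)$, and that $p\to\infty$. On a training sample of size of order $n$, compute the logistic Lasso $\hat\beta$ and any function $f_0$ with $|f_0|\le1$, and define $f$ by (6). Let both penalty levels be sufficiently large constant multiples of $\sqrt{\log p/n}$. If $\|w\|_\mu\ge1/K$ with probability tending to one, then*
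$$
\mathcal K_n=\mathcal O_P\Big(\sqrt{\frac{s\log p}{n}}\Big).
$$

Here $\mu'$ is even and $\mu''/\mu'=1-2\mu$ is odd. Hence $\Pi g_0=g_0$ for every even $g_0$, including quadratic effects and pairwise interactions. Against these alternatives, the projection costs nothing.

We next show that two features of the results are unavoidable. Let $\mathcal H(s)$ be the set of logistic models that satisfy Condition 1 with a large absolute constant $K$ and have $\|\beta_0\|_0\le s$, $1\le\|\beta_0\|\le2$, and all eigenvalues of $\Sigma$ in $[1/2,2]$. Let $\mathcal H_G(s)$ be the subset with $x\sim\mathcal N_p(0,I)$.

**Theorem 4.** *Let $s\ge2$, $p\ge s^3$, $p\to\infty$ and $s\log p=o(n)$, and let $0<a_n\le(s-1)\log p/(36n)$. Let $\psi_n$ be any test based on $n$ observations in total. In both alternatives below, $x\sim\mathcal N_p(0,I)$.*

*(a) Let $g:\mathbb R\to[-1,1]$ be measurable with $\mathbb Eg(\xi)=0$. There are numbers $|e_n|\le a_n$ such that the law $\mathsf Q$ with log-odds $x^{(1)}+a_n\{g(x^{(1)})-e_n\}$ satisfies*
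$$
\mathbb E_{\mathsf Q}\psi_n\le\sup_{\mathsf P\in\mathcal H(s)}\mathbb E_{\mathsf P}\psi_n+o(1).
$$

*(b) There is a law $\mathsf Q$ with log-odds $x^{(1)}+\tfrac12a_n(\mu''/\mu')(x^{(1)})+O(a_n^2)$, uniformly in $x$, such that*
$$
\mathbb E_{\mathsf Q}\psi_n\le\sup_{\mathsf P\in\mathcal H_G(s)}\mathbb E_{\mathsf P}\psi_n+o(1).
$$

If $s\log p/\sqrt n\to\infty$, we may take $a_n=C/\sqrt n$ for any constant $C$. By (a), a test that is valid on $\mathcal H(s)$ then has no power beyond its level against alternatives that Theorem 3 covers. Some restriction on the design is therefore necessary. Part (b) explains why $\mu''/\mu'$ belongs to $\mathcal L$: many weak coefficients can imitate a perturbation in that direction.

## 4 Discussion

The answer to the question of JSBS depends on the design. For Gaussian covariates with unknown covariance, consistency of the Lasso is enough for both calibration and root-$n$ power. Over all sub-Gaussian designs, with $p\ge s^3$, square-root sparsity cannot be exceeded without losing that power.

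Our conditions differ from those of JSBS in other ways too. We use a centred random design without an intercept, a linear predictor whose variance stays away from zero, and a link with four bounded derivatives. We also need a quantitative form of their non-degeneracy assumption. On the other hand, Theorem 1 requires neither bounded covariates nor weights bounded away from zero. Poisson regression is excluded here, as it is by their Lipschitz condition on $\mu'$.

The four blocks simplify the proofs at a constant-factor cost in sample size. The integrals in Algorithm 1 are treated as exact, and we have not studied finite-sample performance.

## 5 Proofs

Replacing $(x,\hat\beta,\beta_0,f)$ by $(\Sigma^{-1/2}x,\Sigma^{1/2}\hat\beta,\Sigma^{1/2}\beta_0,\bar f)$ leaves the values of $w$, $\hat w$, $B$ and $\hat B$ unchanged. We therefore take $\Sigma=I$ in the proofs of Propositions 1 and 2 and in Lemmas 2–4.

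By Condition 1, both $\eta_0-\eta$ and $\mathbb E(R\mid x)=\mu(\eta_0)-\mu(\eta)$ have $L^4$ norm $\lesssim\delta_n$. Also, $Y$, $R$ and $\eta$ have bounded fourth moments. We use Stein's lemma in the form $\mathbb E\{Uh(V)\}=\mathrm{Cov}(U,V)\,\mathbb E\nabla h(V)$, for centred jointly Gaussian $(U,V)$.

### 5.1 Proofs for Section 3.1

**Proof of Proposition 1.** The vector $x_\perp=x-u\eta$ is independent of $\eta$ and has covariance $\Sigma_\perp=I-\sigma^2uu^T$. Hence $\mathbb E(Rx_\perp)=\mathbb E(Yx_\perp)$. Stein's lemma gives $\mathbb E(Yx)=\mathbb E\{\mu'(\eta_0)\}\beta_0$, and $\hat\beta^T\beta_0>0$ for large $n$. It follows that
$$
v:=u+d=\frac{\mathbb E(Yx)}{\mathbb E(Y\eta)}=\frac{\beta_0}{\hat\beta^T\beta_0}.\tag{8}
$$

(a) Put $a_\pm=\rho u+\kappa_\pm d$. Since $\rho(\kappa_+-\kappa_-)=\kappa_+^2-\kappa_-^2=\sigma^2$,
$$
a_+a_+^T-a_-a_-^T=\sigma^2(ud^T+du^T+dd^T)=\sigma^2(vv^T-uu^T).\tag{9}
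$$
Let $x_\perp'$ be a copy of $x_\perp$, independent of everything else, and define
$$
U=x+a_+\xi,\qquad U'=x'_\perp+v\eta+a_-\xi .
$$
Their covariance matrices are $I+a_+a_+^T$ and $I-\sigma^2uu^T+\sigma^2vv^T+a_-a_-^T$, which agree by (9). By (8), both vectors have covariance $\beta_0$ with $\eta_0$. The centred Gaussian pairs $(U,\eta_0)$ and $(U',\eta_0)$ thus have the same law, and
$$
\mathbb E\{YF(U)\}=\mathbb E\{\mu(\eta_0)F(U')\}=\mathbb E\{qF(U')\}=\mathbb E\{qF(x_\perp+v\eta+a_-\xi)\}.
$$
The second equality conditions on $(\eta,x'_\perp,\xi)$. The third holds because this triple has the law of $(\eta,x_\perp,\xi)$. Finally, $U=z+\tau_1d$ and $x_\perp+v\eta+a_-\xi=z+\tau_2d$.

(b) Clearly $f_\rho-w\in\mathcal L$, and $w$ is orthogonal to $\phi(\eta)$ by construction. Stein's lemma, applied conditionally on $\eta$, gives
$$
\mathbb E\{\mu'(\eta)w(x)x_\perp\}=\Sigma_\perp\mathbb E\big[\mu'(\eta)\{\nabla f_\rho(x)-\gamma\}\big]=0 .
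$$
As $x=x_\perp+u\eta$, the function $w$ is orthogonal to $\mathcal L$.

(c) Apply (3) to $F(y)=f(y)-\gamma^Ty$. Taylor's formula with integral remainder gives
$$
0=\mathbb E\{(Y-q)F(z)\}+\mathbb E\{(Y\tau_1-q\tau_2)\nabla F(z)\}^Td+d^THd.\tag{10}
$$
The first term equals $\mathbb E\{(Y-q)w(x)\}$, because $\mathbb E(Y-q\mid\eta)=0$. For the second, write
$$
Y\tau_1-q\tau_2=R\tau_1-r\tau_2+\mu(\eta)(\tau_1-\tau_2).
$$
The variable $\tau_1-\tau_2=\sigma^2\xi/\rho-\eta$ has covariance $0$ with $z$ and covariance $-\sigma^2$ with $\eta$. By Stein's lemma and the definition of $\gamma$,
$$
\mathbb E\{(\tau_1-\tau_2)\mu(\eta)\nabla F(z)\}=-\sigma^2\,\mathbb E\{\mu'(\eta)\nabla F(z)\}=0 .
$$
So the second term of (10) is $G^Td$. The claim follows from $R=(Y-q)+r$. ∎

**Proof of Proposition 2.**

*General designs.* We have $\|\hat\gamma\|\le K$ and $\hat\kappa_\pm=\mathcal O_P(1)$. Lemma 3 gives $|\hat r|\le\mathcal O_P(\delta_n)(1+|\eta|)$. Consequently $\|\hat H\|=\mathcal O_P(1)$, and the part of $\hat G$ involving $\hat r$ has norm $\mathcal O_P(\delta_n)$.

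Since $\mathbb E\xi=0$, the other part of $\hat G$ is $\hat\kappa_+\mathbb A_2\{R\,h(x)\}$, where $h(x)=\mathbb E_\xi\{\xi\nabla f(\hat z_0)\}$. The function $h$ is determined by block 1, and $\|h\|\le K$. Given block 1, this average has a mean of norm $\lesssim\delta_n$ and a mean squared deviation $\lesssim1/n$. Hence $\|\hat G\|=\mathcal O_P(\delta_n)$.

Both $\hat G$ and the symmetric matrix $\hat H$ depend only on blocks 1 and 2. Lemma 2 with $A=\hat H$ gives $\|\hat H\hat d_4\|=\mathcal O_P(\delta_n)$. Now apply that lemma to block 3 with $A=\hat G^T$ and $A=(\hat H\hat d_4)^T$, and to block 4 with $A=d^T\hat H$. This yields
$$
\hat G^T\hat d_3+\hat d_3^T\hat H\hat d_4=\hat G^Td+d^T\hat Hd+\mathcal O_P(\delta_n/\sqrt n),\tag{11}
$$
and the right-hand side is $\mathcal O_P(\delta_n^2)$.

The normal equations for $\hat\alpha$ state that $\mathbb A_3\{\mu'(\eta)\phi(\eta)\hat w\}=0$. With $e_\theta$ as in Lemma 3, this gives
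$$
\mathbb A_3(\hat r\hat w)=\mathbb A_3\{e_{\hat\theta}(\eta)\hat w\}.\tag{12}
$$
By Lemma 3 and Cauchy–Schwarz, the absolute value of (12) is at most a constant times
$$
\|\hat\theta\|^2\,\big[\mathbb A_3\{\mu'(\eta)\hat w^2\}\big]^{1/2}\big[\mathbb A_3\{(1+\eta^2)^2/\mu'(\eta)\}\big]^{1/2}.
$$
The first bracket is at most $K\mathbb A_3\hat w_1^2=\mathcal O_P(1)$. The second is $\mathcal O_P(1)$, since $1/\mu'(t)\le e^{K|t|}/\mu'(0)$ and $\eta$ is sub-Gaussian. This proves $\hat B=\mathcal O_P(\delta_n^2)$.

*Gaussian designs: averages over block 2.* We use the notation $P,\mathcal F,\mathcal G,\zeta_n$ of Lemma 4, and put $V=1+\|Px\|+|\xi|$. Every average involving $f$ in $\hat\gamma$, $\hat G$ or $\hat H$ has the form
$$
\mathbb A_2\int_0^1\hat W\,\nabla^kf(\hat z_{\hat t})\,\mathrm d\nu,\qquad k\in\{1,2\}.
$$
Here $(\hat W,\hat t)$ is one of the $\mathcal G$-measurable pairs
$$
(\mu'(\eta),0),\quad (R\hat\tau_1-\hat r\hat\tau_2,0),\quad ((1-\nu)Y\hat\tau_1^2,\nu\hat\tau_1),\quad ((1-\nu)\hat q\hat\tau_2^2,\nu\hat\tau_2).
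$$
Let $(W,t)$ be the same pair without hats. The errors $\hat\sigma-\sigma$ and $\hat\theta-\theta_0$ are $\mathcal F$-measurable and $\mathcal O_P(n^{-1/2})$. After enlarging $\zeta_n$ by a term of this order, Lemma 3 gives
$$
|W|\lesssim(1+|Y|)V^3,\quad |t|\lesssim V,\quad |\hat W-W|\le\zeta_n(1+|Y|)V^3,\quad |\hat t-t|\le\zeta_nV .
$$
Apply Lemma 4 at $\hat t$, and use the fact that $\nabla^kf$ is $K$-Lipschitz to pass from $\hat t$ to $t$. On the event $\{\zeta_n\le1\}$ we obtain, uniformly in $\nu$,
$$
\mathbb E\big\{\|\hat W\nabla^kf(\hat z_{\hat t})-W\nabla^kf(z+td)\|\ \big|\ \mathcal F\big\}\lesssim\zeta_n\,\mathbb E\{(1+|Y|)V^5\}\lesssim\zeta_n .
$$
By Markov's inequality, replacing the integrand by $W\nabla^kf(z+td)$ changes the average by $\mathcal O_P(n^{-1/2})$. What remains is an average of independent, identically distributed terms with bounded mean squared norm, so it is within $\mathcal O_P(n^{-1/2})$ of its expectation. The scalar averages $\mathbb A_2\hat W$ in $\hat\gamma$ and $\hat G$ are handled in the same way. Since $\mathbb E\mu'(\eta)\gtrsim1$,
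$$
\|\hat\gamma-\gamma\|+\|\hat G-G\|+\|\hat H-H\|=\mathcal O_P(n^{-1/2}).\tag{13}
$$

*The direction.* Let $w_1=f_\rho-\gamma^Tx$. Lemma 4 with $k=t=0$, Jensen's inequality and (13) give $\int(\hat w_1-w_1)^2\,\mathrm d\mathsf P_x=\mathcal O_P(1/n)$. As $\hat w_1$ is independent of block 3, also $\mathbb A_3(\hat w_1-w_1)^2=\mathcal O_P(1/n)$. Now
$$
\hat\alpha=\big[\mathbb A_3\{(\mu'\phi\phi^T)(\eta)\}\big]^{-1}\mathbb A_3\{(\mu'\phi)(\eta)\hat w_1\}.
$$
Both averages are within $\mathcal O_P(n^{-1/2})$ of the expectations that define $\alpha$. The population matrix is $J_\sigma$, whose inverse is bounded by Lemma 3. Hence $\|\alpha\|\lesssim1$ and $\hat\alpha-\alpha=\mathcal O_P(n^{-1/2})$. Therefore both $\int(\hat w-w)^2\,\mathrm d\mathsf P_x$ and $\mathbb A_3(\hat w-w)^2$ are $\mathcal O_P(1/n)$.

*The bias.* By (11), (13) and $\|d\|\lesssim\delta_n$, the last two terms of $\hat B$ differ from those of $B$ by $\mathcal O_P(\delta_n/\sqrt n)$. For the first term, $\mathbb E(rw)=\mathbb E(e_{\theta_0}w)$ because $\langle w,\phi(\eta)\rangle_\mu=0$. With (12),
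$$
\mathbb A_3(\hat r\hat w)-\mathbb E(rw)=\mathbb A_3\{(e_{\hat\theta}-e_{\theta_0})\hat w\}+\mathbb A_3\{e_{\theta_0}(\hat w-w)\}+(\mathbb A_3-\mathbb E)(e_{\theta_0}w).
$$
By Lemma 3 and the Cauchy–Schwarz and Chebyshev inequalities, the first term is $\mathcal O_P(\delta_n/\sqrt n)$ and the other two are $\mathcal O_P(\delta_n^2/\sqrt n)$. ∎

Theorems 1 and 2 both start from the following bound. Let $b_i=\mu(\eta_{0,i})-\mu(\eta_i)$ and write
$$
T=\frac1N\sum_i\tilde w_i\varepsilon_i+\mathrm{rem},\qquad \mathrm{rem}=\frac1N\Big(\sum_i\tilde w_ib_i-n\hat B\Big).
$$
Given $Z_A$, the remainder is constant. The first term is a sum of independent centred variables with variance $S^2=N^{-2}\sum_i\tilde w_i^2\mu'(\eta_{0,i})$. The Berry–Esseen theorem gives
$$
\mathcal K_n\lesssim|\mathrm{rem}|+\frac1{N^2}\sum_i\tilde w_i^2|\eta_{0,i}-\eta_i|+\frac1{N^3}\sum_i|\tilde w_i|^3.\tag{14}
$$
Here the middle term bounds $|S^2-1|$ up to a constant, and (14) is trivial when $|S^2-1|>1/2$. We also note that $\sum_i(\eta_{0,i}-\eta_i)^2=\mathcal O_P(n\delta_n^2)$.

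**Proof of Theorem 1.** The function $\hat w$ is independent of the main sample, so Proposition 2 gives
$$
\sum_i\{\hat w(x_i)-w(x_i)\}^2=\mathcal O_P(1).\tag{15}
$$
Since $|w(x)|\lesssim1+|\gamma^Tx|+|\eta|$, the variable $w(x)$ has bounded sub-Gaussian norm. With (15), this shows that
$$
\sum_i\hat w(x_i)^4=\mathcal O_P(n),\qquad \|\hat D\hat w(X)\|^2/n=\|w\|_\mu^2+o_P(1).\tag{16}
$$

We first show that $\hat\beta_{\rm sq}=0$ with probability tending to one. The variables $x^{(j)}\mu'(\eta)w(x)$ are centred by Proposition 1(b), and have bounded sub-exponential norms. Bernstein's inequality and a union bound give a constant $C$ such that, with probability tending to one,
$$
\|X^T\hat D^2w(X)\|_\infty\le C\sqrt{n\log p},\qquad \max_j\sum_i(x_i^{(j)})^2\le Cn .
$$
By (15) and Cauchy–Schwarz,
$$
\|X^T\hat D^2\hat w(X)\|_\infty\le C\sqrt{n\log p}+\mathcal O_P(\sqrt n).
$$
Take $A_0=2CK$. By (16) and $p\to\infty$, the right-hand side is smaller than $\lambda_{\rm sq}\sqrt n\,\|\hat D\hat w(X)\|$ with probability tending to one. On that event the subgradient condition at zero holds strictly, so zero is the unique minimizer and $\tilde w=\hat w(X)$.

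By (16), $1/N=\mathcal O_P(n^{-1/2})$. The second term of (14) is then $\mathcal O_P(\delta_n)$ by Cauchy–Schwarz, and the third is $\mathcal O_P(n^{-1/2})$. For the first term,
$$
N\cdot\mathrm{rem}=\sum_i\{\hat w(x_i)-w(x_i)\}b_i+\sum_i\{w(x_i)b_i-B\}+n(B-\hat B).
$$
Each of these three terms is $\mathcal O_P(\sqrt n\,\delta_n)$. For the first, use (15) and Cauchy–Schwarz. In the second, the summands are centred by Proposition 1(c) and have variance $\lesssim\delta_n^2$. The third is covered by Proposition 2. Thus $\mathrm{rem}=\mathcal O_P(\delta_n)$, which proves the theorem.

For later use, (15) and (16) also give
$$
T=\frac1{\sqrt n\,\|w\|_\mu}\sum_{i=1}^nw(x_i)\varepsilon_i+o_P(1).\tag{17}
$$
∎

**Proof of Theorem 2.** On the event in the statement, $|\tilde w_i|/N\le K|\omega_i|$. The optimality conditions in Step 4 give $\|X^T\hat D\omega\|_\infty\le\sqrt n\lambda_{\rm sq}$. Moreover,
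$$
|b_i-\mu'(\eta_i)x_i^T(\beta_0-\hat\beta)|\lesssim(\eta_{0,i}-\eta_i)^2 .
$$
Hölder's inequality and Proposition 2 therefore yield
$$
|\mathrm{rem}|\le\sqrt n\lambda_{\rm sq}\|\hat\beta-\beta_0\|_1+\|\omega\|_\infty\mathcal O_P(n\delta_n^2)+\mathcal O_P(\sqrt n\delta_n^2).
$$
As $\|\omega\|=1$, the other two terms of (14) are $\|\omega\|_\infty\mathcal O_P(\sqrt n\delta_n)$ and $O(\|\omega\|_\infty)$. The result follows from $\sqrt n\|\omega\|_\infty\ge1$ and $\sqrt n\delta_n\ge1$. ∎

### 5.2 Proofs for Section 3.2

**Proof of Theorem 3.** Since $\mu''$ is bounded, the log-likelihood ratio of (7) against the null satisfies, under the null,
$$
\Lambda_n=\frac1{\sqrt n}\sum g_0(x_i)\varepsilon_i-\frac{n+4m}{2n}\,\mathbb E\{\mu'(\eta_0)g_0^2\}+o_P(1).
$$
The sum runs over the main sample and the four blocks.

Any subsequence has a further subsequence along which $m/n$, $\mathbb E\{\mu'(\eta_0)g_0^2\}$ and $\Delta_n$ converge. Along it, (17) and Lyapunov's theorem show that $(T,\Lambda_n)$ has a Gaussian limit. The first coordinate of the limit is standard normal, and the second has mean equal to minus half its variance. Their covariance is the limit of
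$$
\mathbb E\{\mu'(\eta_0)wg_0\}/\|w\|_\mu=\Delta_n+O(\delta_n).
$$
Le Cam's third lemma (van der Vaart, 1998, Example 6.7) states that in this situation the limit of $T$ under the alternative is its null limit shifted by that covariance. Hence $T-\Delta_n$ converges in law to $\mathcal N(0,1)$. The distribution functions converge uniformly because $\Phi$ is continuous. ∎

### 5.3 Proofs for Section 3.3

**Proof of Corollary 1.** Under the stated assumptions on the design, $\beta_0$, $s$ and the penalty, the logistic Lasso satisfies $\|\hat\beta-\beta_0\|\le C\sqrt{s\log p/n}$ with probability tending to one, for a constant $C$. See Negahban et al. (2012, Section 4.4), or Wainwright (2019, Corollary 9.26 and Theorem 9.36). On this event Condition 2(i) holds for large $n$, and Lemma 1 gives Condition 2(ii). Theorem 1 is uniform over such pairs $(\hat\beta,f)$, so it applies conditionally on the training sample. ∎

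**Proof of Theorem 4.** Put $k=s-1$ and $b^2=a_n/k\le\log p/(36n)$, and take $n$ large enough that $a_n\le1$. For each $k$-subset $S$ of $\{2,\dots,p\}$ we construct a null law $\mathsf P_S$ for one observation, with log-odds $x^{(1)}+b\sum_{j\in S}x^{(j)}$. The densities $L_S=\mathrm d\mathsf P_S/\mathrm d\mathsf Q$ will satisfy
$$
\mathbb E_{\mathsf Q}(L_SL_{S'})\le\exp(9b^2|S\cap S'|).\tag{18}
$$

This suffices, as we now show. Let $S,S'$ be independent and uniform, and let $\bar{\mathsf P}$ be the average of the laws $\mathsf P_S^{\otimes n}$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Therefore
$$
1+\chi^2(\bar{\mathsf P},\mathsf Q^{\otimes n})\le\mathbb E\,p^{|S\cap S'|/4}\le\Big(1+\frac{kp^{1/4}}{p-1}\Big)^k\le\exp\Big(\frac{p^{11/12}}{p-1}\Big)\to1 .
$$
The total variation distance between $\bar{\mathsf P}$ and $\mathsf Q^{\otimes n}$ tends to zero, which gives both inequalities.

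(a) Let $\tilde g=g(x^{(1)})-e_n$ and $W=Y-\tfrac12+\tilde g$. For $|e_n|\le a_n$ we have $|\mathbb E_{\mathsf Q}Y-\tfrac12|\le a_n/2$, since $\mu'\le1/4$. By the intermediate value theorem, we can choose $e_n\in[-a_n,a_n]$ with $\mathbb E_{\mathsf Q}W=0$. Also $|W|\le3$.

To sample from $\mathsf P_S$, draw $(x,Y)$ from $\mathsf Q$ and add $bW$ to each coordinate of $x$ in $S$. Then
$$
L_S=\exp\Big(bW\sum_{j\in S}x^{(j)}-\tfrac12a_nW^2\Big).
$$
By Bayes' formula, the log-odds under $\mathsf P_S$ are
$$
x^{(1)}+a_n\tilde g+b\sum_{j\in S}x^{(j)}-\frac{a_n}2\Big\{(\tilde g+\tfrac12)^2-(\tilde g-\tfrac12)^2\Big\}=x^{(1)}+b\sum_{j\in S}x^{(j)} .
$$
The covariate vector under $\mathsf P_S$ is a standard Gaussian vector plus a centred vector of norm at most $3\sqrt{a_n}\to0$. Hence $\mathsf P_S\in\mathcal H(s)$ for large $n$. Integrating over $x^{(2)},\dots,x^{(p)}$ gives $\mathbb E_{\mathsf Q}(L_SL_{S'})=\mathbb E_{\mathsf Q}\exp(b^2W^2|S\cap S'|)$, which implies (18).

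(b) Let $\mathsf P_S\in\mathcal H_G(s)$ have success probability $\pi_S=\mu(x^{(1)}+b\sum_{j\in S}x^{(j)})$. Let $\mathsf Q$ have success probability
$$
\bar\pi=\mathbb E(\pi_S\mid x^{(1)})=\mathbb E_\xi\,\mu(x^{(1)}+\sqrt{a_n}\,\xi).
$$
For the logistic link, $|\mu^{(4)}(t+y)|\lesssim e^{|y|}\mu'(t)$. Taylor's theorem thus gives $\bar\pi=\mu+\mu'y_n$ at $x^{(1)}$, where $y_n=\tfrac12a_n\mu''/\mu'+O(a_n^2)$. The log-odds of $\mathsf Q$ are
$$
x^{(1)}+\log\{1+(1-\mu)y_n\}-\log(1-\mu y_n)=x^{(1)}+y_n+O(a_n^2),
$$
as claimed. Summing over $Y$ gives
$$
\mathbb E_{\mathsf Q}(L_SL_{S'})=1+\mathbb E\,\frac{\mathrm{Cov}(\pi_S,\pi_{S'}\mid x^{(1)})}{\bar\pi(1-\bar\pi)} .
$$
Given $x^{(1)}$ and $U=b\sum_{j\in S\cap S'}x^{(j)}$, the variables $\pi_S$ and $\pi_{S'}$ are independent and identically distributed. The covariance is therefore the conditional variance of $\mathbb E(\pi_S\mid x^{(1)},U)$ given $x^{(1)}$. By the Gaussian Poincaré inequality and Jensen's inequality, it is at most
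$$
b^2|S\cap S'|\;\mathbb E\{\pi_S^2(1-\pi_S)^2\mid x^{(1)}\}\le b^2|S\cap S'|\,\bar\pi(1-\bar\pi).
$$
This proves (18). ∎

## A Appendix

### A.1 Auxiliary lemmas

**Lemma 1.** *For $f$ as in (6) and every $k\ge0$,*
$$
\sup_y\|\nabla^k\bar f(y)\|\le\sqrt{k!}\,\{\Lambda_{\max}(\Sigma)/h^2\}^{k/2}.
$$

**Proof.** Differentiating the Gaussian kernel gives $\nabla^kf(x)=h^{-k}\mathbb E\{f_0(x+hZ)\mathrm{He}_k(Z)\}$, where $\mathrm{He}_k$ is the Hermite tensor of order $k$. For a symmetric tensor $A$, we have $\mathbb E\langle A,\mathrm{He}_k(Z)\rangle^2=k!\|A\|^2$. Cauchy–Schwarz gives $\|\nabla^kf\|\le\sqrt{k!}\,h^{-k}$, and the chain rule completes the proof. ∎

The remaining lemmas assume Conditions 1 and 2, with $\Sigma=I$.

**Lemma 2.** *We have $\|u\|\lesssim1$, $\|d\|\lesssim\delta_n$ and $\|c^u_k\|+\|c^d_k\|=\mathcal O_P(n^{-1/2})$. If $A$ is a matrix with $p$ columns that is independent of block $k$, then*
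$$
\|A(\hat u_k-u)\|+\|A(\hat d_k-d)\|=\|A\|\,\mathcal O_P(n^{-1/2}).
$$

**Proof.** Here $u=\hat\beta/\sigma^2$, so $\|u\|=1/\sigma$. Cauchy–Schwarz gives $\|\mathbb E(Rx)\|+|\mathbb E(R\eta)|\lesssim\delta_n$. By the Paley–Zygmund and Markov inequalities, there are constants $c,C>0$ with $\mathbb P(c\le|\eta|\le C)\ge c$. As $\mu$ is strictly increasing and $\eta$ is centred,
$$
\mathbb E(Y\eta)=\mathbb E[\{\mu(\eta)-\mu(0)\}\eta]+O(\delta_n)\gtrsim1 .
$$
This gives $\|d\|\lesssim\delta_n$. Next,
$$
\hat u_k=\frac{\mathbb A_k(\eta x)}{\mathbb A_k\eta^2},\qquad \hat d_k=\frac{\mathbb A_k(Rx)-\mathbb A_k(R\eta)\hat u_k}{\mathbb A_k(Y\eta)},
$$
and each scalar average is within $\mathcal O_P(n^{-1/2})$ of its mean.

Condition on $A$. Minkowski's inequality over the rows of $A$ gives $(\mathbb E\|Ax\|^4)^{1/2}\lesssim\|A\|^2$. So, for $U\in\{R,\eta\}$,
$$
\mathbb E\|A(\mathbb A_k-\mathbb E)(Ux)\|^2\le\mathbb E(U^2\|Ax\|^2)/m\lesssim\|A\|^2/n .
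$$
Substitution proves the displayed claim. Finally, $\|c^u_k\|^2=1/(m\mathbb A_k\eta^2)$. The numerator of $c^d_k$ is an orthogonal projection of $(R_i/m)$, so $\|c^d_k\|^2\le\mathbb A_kR^2/[m\{\mathbb A_k(Y\eta)\}^2]$. ∎

**Lemma 3.** *Let $e_\theta=r_\theta-\mu'\phi^T\theta$ and $J_\varsigma=\mathbb E\{(\mu'\phi\phi^T)(\varsigma\xi)\}$.*

*(a) We have $r_0=e_0=0$, and*
$$
|r_\theta(t)-r_{\theta'}(t)|\lesssim(1+|t|)\|\theta-\theta'\|,
$$
$$
|e_\theta(t)-e_{\theta'}(t)|\lesssim(1+t^2)(\|\theta\|+\|\theta'\|)\|\theta-\theta'\| .
$$

*(b) The smallest eigenvalue of $J_\varsigma$ is bounded away from zero for $\varsigma\in[1/(2K),2K]$.*

*(c) $\hat\theta=\mathcal O_P(\delta_n)$. If $x$ is Gaussian, then $\|\theta_0\|\lesssim\delta_n$ and $\hat\theta-\theta_0=\mathcal O_P(n^{-1/2})$.*

**Proof.** (a) Put $U=(1+\theta_1)t+\sqrt{2\theta_2}\,\xi$. By the heat equation, the gradient of $r_\theta(t)$ in $\theta$ is $(t\mathbb E\mu'(U),\mathbb E\mu''(U))^T$, which equals $\mu'(t)\phi(t)$ at $\theta=0$. The second derivatives are $t^2\mathbb E\mu''(U)$, $t\mathbb E\mu'''(U)$ and $\mathbb E\mu^{(4)}(U)$. All are continuous up to the boundary $\theta_2=0$, and the bounds follow.

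(b) If $\mu$ is affine, the claim is immediate. Otherwise $\mu''/\mu'$ is bounded, continuous and not identically zero, so it is linearly independent of $t$. Hence $J_\varsigma$ is positive definite. It is also continuous in $\varsigma$, and the interval is compact.

(c) We have $\Gamma_\varsigma(\theta)=J_\varsigma\theta+\mathbb E\{(e_\theta\phi)(\varsigma\xi)\}$. By (a) and (b), there are constants $c,\varrho>0$ such that
$$
\|\Gamma_\varsigma(\theta)-\Gamma_\varsigma(\theta')\|\ge c\|\theta-\theta'\|\tag{19}
$$
whenever $\|\theta\|,\|\theta'\|\le\varrho$ and $\varsigma\in[1/(2K),2K]$. Now $M=\mathcal O_P(\delta_n)$ and $\hat\sigma-\sigma=\mathcal O_P(n^{-1/2})$. So, with probability tending to one, (19) holds on $\hat\Theta$ with $\varsigma=\hat\sigma$. On that event the minimizing property of $\hat\theta$ gives
$$
c\|\hat\theta-\theta\|\le2\|M-\Gamma_{\hat\sigma}(\theta)\|\qquad\text{for all }\theta\in\hat\Theta.\tag{20}
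$$
Taking $\theta=0$ proves the first claim.

For Gaussian $x$, the coordinates of $\theta_0$ are at most $\delta_n/\sigma$ and $\delta_n^2/2$ in absolute value. Also $\mathbb EM=\Gamma_\sigma(\theta_0)$. Differentiating the normal density shows that $\varsigma\mapsto\Gamma_\varsigma(\theta_0)$ has a bounded derivative on $[1/(2K),2K]$. Hence
$$
M-\Gamma_{\hat\sigma}(\theta_0)=\mathcal O_P(n^{-1/2}).
$$
By (19), $c\|\theta_0\|\le\|M\|+\mathcal O_P(n^{-1/2})$. Since $M=o_P(1)$, it follows that $\theta_0\in\hat\Theta$ with probability tending to one. Now take $\theta=\theta_0$ in (20). ∎

### A.2 Shifts by estimated vectors

Let $x$ be Gaussian. Let $P$ be the orthogonal projection onto $\mathrm{span}\{\hat\beta,\beta_0\}$, and put $P^\perp=I-P$. Let $\mathcal F$ be the $\sigma$-field generated by the pairs $(Px_i,Y_i)$ in block 1. For $(x,Y,\xi)$ independent of that block, let $\mathcal G$ be generated by $\mathcal F$ and $(Px,Y,\xi)$.

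**Lemma 4.** *There is an $\mathcal F$-measurable $\zeta_n=\mathcal O_P(n^{-1/2})$ such that, for $k=0,1,2$ and every $\mathcal G$-measurable real $t$,*
$$
\Big[\mathbb E\big\{\|\nabla^kf(\hat z_t)-\nabla^kf(z+td)\|^2\ \big|\ \mathcal G\big\}\Big]^{1/2}\le\zeta_n\,(1+\|Px\|+|\xi|+|t|)^2 .
$$

**Proof.** The vector $c=\rho\xi c_1^u+tc_1^d$ is $\mathcal G$-measurable. With $\vartheta=\arctan\|c\|$, we have $\hat z_t=\cos\vartheta\,(x+X_{(1)}^Tc)$, so $P\hat z_t$ is $\mathcal G$-measurable too. By (8), both $u$ and $d$ lie in the range of $P$, and hence $P^\perp(z+td)=P^\perp x$. We compare the two components separately.

Each response depends on its covariate vector only through the projection of that vector by $P$. Given $\mathcal G$, the vectors $P^\perp x$ and $P^\perp x_i$, for $i$ in block 1, are therefore independent $\mathcal N(0,P^\perp)$. If $c\ne0$, put
$$
y_\varphi=\cos\varphi\;P^\perp x+\sin\varphi\;P^\perp X_{(1)}^Tc/\|c\| .
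$$
Then $y_0=P^\perp x$ and $y_\vartheta=P^\perp\hat z_t$. Given $\mathcal G$, the derivative $\dot y_\varphi$ is $\mathcal N(0,P^\perp)$ and independent of $y_\varphi$. Thus
$$
\mathbb E\Big\{\Big\|\frac{\mathrm d}{\mathrm d\varphi}\nabla^kf(P\hat z_t+y_\varphi)\Big\|^2\ \Big|\ \mathcal G\Big\}\le\sup_y\|\nabla^{k+1}f(y)\|^2\le K^2 .
$$
By Minkowski's inequality, replacing $P^\perp\hat z_t$ by $P^\perp x$ changes $\nabla^kf$ by at most $K\vartheta\le K\|c\|$ in conditional $L^2$ norm. If $c=0$, there is no change.

For the other component, $1-\cos\vartheta\le\|c\|$ gives
$$
\|P\hat z_t-P(z+td)\|\le|\xi|\,\|P(\hat u_1-u)\|+|t|\,\|P(\hat d_1-d)\|+\|c\|\,\|P(z+td)\| .
$$
Since $\nabla^kf$ is $K$-Lipschitz, the lemma holds with $\zeta_n$ equal to a constant multiple of
$$
\|c_1^u\|+\|c_1^d\|+\|P(\hat u_1-u)\|+\|P(\hat d_1-d)\| .
$$
This quantity is $\mathcal F$-measurable. It is $\mathcal O_P(n^{-1/2})$ by Lemma 2, because $\|P\|\le\sqrt2$. ∎
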